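# Nonblocking Routing and Wavelength Assignment in Arbitrary Fiber-Pair Networks With Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**—The linear relaxation of the routing and wavelength assignment (RWA) problem ignores wavelength continuity, splits lightpaths, and knows the traffic in advance. We show that these three advantages together save at most a polylogarithmic factor in wavelengths, in every network whose edges are pairs of opposite fibers. For each such network with $n$ nodes, we give a deterministic policy that serves any sequence of arrivals and departures with $O(L\log^c n)$ wavelengths, provided that the relaxation always remains feasible with $L$ wavelengths. The policy uses no converters, never reroutes, and never blocks. Its tables depend only on the topology and are computed by an error-free randomized algorithm in expected polynomial time. A polylogarithmic approximation for static RWA follows. The absolute constant $c$ is large, but some power of $\log n$ is necessary.

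**Index Terms**—Lightpath, linear programming, nonblocking network, routing, wavelength assignment.

## I. INTRODUCTION

An all-optical network serves a connection request by reserving a route and a wavelength on each link of that route. Without converters, the resulting *lightpath* keeps one wavelength throughout, and lightpaths with a common link need different wavelengths. Requests come and go, and moving an established lightpath interrupts its service. A basic design question is how many wavelengths these restrictions cost.

Ozdaglar and Bertsekas [1] start from this dynamic problem and replace it by a quasi-static multicommodity flow problem. They prove that its linear relaxation has integer optimal solutions on certain rings, and they suggest that it is a good guide on general topologies. For an arbitrary network without converters, their analysis leaves open how far the relaxation can be from what is achievable, statically or dynamically.

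In the static case, paths that put at most $L$ lightpaths on each of $m$ links can be colored with $O(L\sqrt m)$ wavelengths [2]. Polynomial gaps do occur when an edge is a single channel shared by both directions [3]. Polylogarithmic approximations for disjoint paths are known in highly connected graphs [4], and in general graphs when congestion is allowed [5]–[7]. The closest result, due to Chuzhoy and Li [7], permits two paths per edge. It is offline, and the two paths may run in the same direction, so it does not give a wavelength assignment.

In the dynamic case, Gerstel, Sasaki, Kutten, and Ramaswami [8] study the maximum-load model, in which blocking is forbidden. With prescribed routes, they obtain $\Theta(L\log n)$ wavelengths on rings and $O(L\log n)$ on trees. On general graphs with shared channels, even randomized online algorithms lose a polynomial factor [9]. With full conversion, polylogarithmic guarantees are available through rerouting [10], or through randomization when the traffic is independent of the routing decisions [11].

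In this paper, we prove that $L\log^{O(1)}n$ wavelengths suffice on every topology in the fiber-pair model of [1]. The guarantee holds forever, even if the traffic reacts to the decisions of the policy. We know of no published subpolynomial bound for general networks in this model, even for static traffic.

Section II states the results. Section III treats three special topologies, and Section IV reduces an arbitrary network to them. Several ingredients come from earlier work. Clustering by a potential function follows [6], [7], and passing to a highly connected graph in order to apply [4] follows [5], [12]. Our tables combine the hierarchy of Räcke [11], the counting argument of Cantor [13], and the two-phase routes of Valiant [14]. The main new steps turn clusters into crossbars and connect them, independently of the traffic, without using any fiber twice.

## II. FORMULATION AND MAIN RESULTS

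A network is a connected simple graph $G$ with $n\ge2$ nodes. Each edge consists of two opposite *links*. A request is an ordered origin–destination (OD) pair of distinct nodes, and requests may be repeated.

For a positive integer $L$, a collection of requests has *load at most $L$* if it can be routed fractionally with flow at most $L$ on each link. Equivalently, the relaxed problems of [1], with all paths allowed, are feasible with $L$ wavelengths. The following is our main result.

**Proposition 1:** There is an absolute constant $c$ such that every network has a deterministic online policy with the following property. On any sequence of arrivals and departures whose active requests always have load at most $L$, the policy serves every request, without conversion or rerouting, using the first $O(L\log^c n)$ wavelengths.

The policy need not know $L$. Its time per request is polynomial in $n$ and the number of active requests. Its tables are computed from $G$ in expected polynomial time and are always correct.

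Let $\partial S$ denote the set of edges with exactly one end in the node set $S$. We say that $S$ *separates* a request if it contains exactly one of its ends. A collection of requests is *$\mu$-bounded* if every $S$ separates at most $\mu|\partial S|$ of them. Load at most $L$ implies $2L$-boundedness. We derive Proposition 1 from the next statement, which is proved in Section IV.

**Proposition 2:** Let $G$ have maximum degree at most three. In expected polynomial time, one can divide the OD pairs into $O(\log^2 n)$ classes and give each pair a list of $n^{O(1)}$ paths, with the following property. Let a $\mu$-bounded collection of requests from one class be routed on arbitrary paths from their lists. Then every list of that class contains a path that shares a link with at most $O(\mu\log^{c'}n)$ of these requests, where $c'$ is an absolute constant.

*Proof of Proposition 1:* Replace each node $v$ of degree $d$ by $d$ paths $(v,i,1),\ldots,(v,i,d)$, for $1\le i\le d$. Join $(v,i,j)$ to $(v,j,i)$ for $i\ne j$, and attach the $i$th edge of $v$ at the *terminal* $(v,i,i)$. The resulting graph $G^*$ has maximum degree at most three and at most $n^3$ nodes. Any matching on the terminals of $v$ can be realized by edge-disjoint paths inside the gadget of $v$.

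When a request arrives, attach each of its ends to a terminal of the corresponding node that has the fewest active ends. At most $2Ld$ active ends belong to $v$, so no terminal ever has more than $2L$.

We claim that the active requests are $4L$-bounded in $G^*$. Given a node set $S$ of $G^*$, let $S_0$ consist of the nodes of $G$ with more than half of their terminals in $S$. Call a terminal *exceptional* if its membership in $S$ differs from the membership of its node in $S_0$. Each gadget contains at least as many edges of $\partial S$ as exceptional terminals. Each edge of $\partial S_0$ lies in $\partial S$ or ends at an exceptional terminal. Hence $|\partial S_0|$ and the number of exceptional terminals are both at most $|\partial S|$. A request separated by $S$ is separated by $S_0$ or uses an exceptional terminal, which proves the claim.

Apply Proposition 2 to $G^*$, obtaining $J$ classes. Reserve for class $j$ the wavelengths congruent to $j$ modulo $J$. For a new request, choose a listed path that shares links with the fewest active paths of its class. Give it the first wavelength of the class not used by those paths. This wavelength has index $O(JL\log^{c'}n)$. Contracting the gadgets and removing cycles gives a valid lightpath in $G$. Q.E.D.

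### A. Rounding the Linear Program

Presenting static requests one at a time gives an $O(\log^c n)$-approximation for the minimum number of wavelengths. One can also respect the way in which the convex costs of [1] distribute the flow.

**Proposition 3:** Suppose we are given a fractional routing with link flows at most $L$, and let $f_e$ be its total flow in the two directions of edge $e$. In expected time polynomial in $n$ and $L$, one can find an RWA without conversion that uses $O(L\log^{c+2}(nL))$ wavelengths and puts $O(\lceil f_e\rceil\log^{c+2}(nL))$ lightpaths on each edge $e$.

*Proof:* Let each request independently choose a path according to the fractional routing, and one of $L$ groups uniformly. By Chernoff bounds, with constant probability every group has load $O(\log(nL))$ and every edge $e$ lies on $O(\lceil f_e\rceil\log n)$ chosen paths. Repeat until this holds.

Give each group its own wavelengths, and apply Proposition 1 in each component of the subnetwork used by its chosen paths. A group needs $O(\log^{c+1}(nL))$ wavelengths, and $e$ belongs to $O(\lceil f_e\rceil\log n)$ of the subnetworks. Q.E.D.

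A power of $\log n$ cannot be avoided. The relaxation of maximum disjoint paths with congestion two has integrality gap at least $(\log n)^{1/3-o(1)}$ [15]. In such an instance, attach the ends of each pair by private pendant edges, and multiply a rational optimal flow by a common denominator $L$. This gives requests of load at most $L$. One wavelength serves at most one request per pair, with congestion at most two. Hence $L(\log n)^{1/3-o(1)}$ wavelengths are needed, even statically.

### B. Results Used in the Proof

Below, $N$ is the number of nodes of the graph in question. Congestion refers to undirected edge capacities.

**(R1)** A $1$-bounded collection of possibly fractional demands can be routed fractionally with congestion $O(\log N)$. A cut minimizing the ratio of capacity to separated demand can be found in polynomial time, within a factor $O(\log N)$ [16].

**(R2)** In polynomial time, one can recursively partition the nodes of a multigraph down to singletons, with depth $O(\log N)$, so that the following holds. If each member $S$ of this hierarchy separates demand at most $|\partial S|$, then the demands can be routed fractionally with congestion $O(\log^4N)$ [11], [17].

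**(R3)** A connected weighted graph has $O(N^{2j})$ cuts of weight at most $j$ times the minimum [18].

**(R4)** Suppose that the edge connectivity exceeds a sufficiently large constant times $\log^5N$, and that a set of unit demands is fractionally routable with congestion one. A randomized polynomial algorithm then connects, with high probability, an $\Omega(\log^{-c_0}N)$ fraction of them by edge-disjoint paths [4]. Here $c_0$ is an absolute positive integer. Parallel edges and repeated terminals can be eliminated by replacing each node with a sufficiently large clique.

**(R5)** A graph whose treewidth exceeds a certain fixed polynomial in $h$ has an $h\times h$ grid minor, which can be found in expected polynomial time [19].

**(R6)** Suppose that node supplies in a digraph can be sent to $q$ sinks with total flow at most $\beta$ through every node, including the sinks. In polynomial time, they can be sent along a forest directed toward the sinks, with flow at most $\beta(1+\ln q)$ through every node [20].

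**(R7)** Consider bad events determined by independent variables. Suppose that numbers $x(E)\in(0,1)$ satisfy $\Pr(E)\le x(E)\prod(1-x(E'))$, where $E'$ ranges over the other bad events sharing a variable with $E$. The resampling algorithm of [21] then avoids all bad events after at most $\sum x(E)/(1-x(E))$ expected resamplings. Any event $F$ holds in its output with probability at most $\Pr(F)\prod(1-x(E))^{-1}$, where $E$ ranges over the bad events sharing a variable with $F$ [22, Thm. 2.2].

**(R8)** Let a graph have edge weights $\omega$, weighted degrees at most one, and Laplacian $\mathcal L$. If the second smallest eigenvalue of $\mathcal L$ is below $\phi^2/2$, one can efficiently find a set $A$ with $\omega(\partial A)<\phi\min(|A|,N-|A|)$. If the principal submatrix $\mathcal L_Y$ has an eigenvalue below $\phi^2/2$, one can efficiently find $A\subseteq Y$ with $\omega(\partial A)<\phi|A|$. These are the Cheeger inequalities [23], [24].

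Put $\ell=\max(\lceil\log_2 n\rceil,\ell_0)$, where the absolute constant $\ell_0$ is chosen last and is sufficiently large. We use (R3) through the following union bound. Suppose that $N\le2^{O(\ell)}$, and that a cut of $j$ times the minimum weight fails with probability at most $e^{-j\ell^2}$. Then the probability that some cut fails is at most $2^{-\ell}$.

## III. CONSTRUCTIONS FOR SOME NETWORK TOPOLOGIES

**Grid Network:** Opposite fibers allow lightpaths of one wavelength to cross, even at nodes of degree three.

**Proposition 4:** The $7q\times7q$ grid contains link-disjoint directed cycles $Z_1,\ldots,Z_q$, any two of which share a node. Their union $\Phi$, as an undirected graph, has maximum degree at most three. Each $Z_i$ has a *corner* that lies on no other cycle and has no node of $\Phi$ below it in its column.

*Proof:* Start with the clockwise boundaries of the squares $[3i,3(q+i)]^2$, with corners $(3(q+i),3i)$. Any two boundaries cross. At a crossing $o$, let $u$ and $v$ be the unit directions of horizontal and vertical travel. Replace the vertical step from $o-v$ to $o$ by
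$$o-v\ \to\ o-v+u\ \to\ o+u\ \to\ o.$$
The two cycles now traverse the edge between $o$ and $o+u$ in opposite directions, and both ends of that edge have degree three. Each change stays in the $3\times3$ block centered at its crossing. These blocks are disjoint, and they avoid the corners and the nodes below them. Q.E.D.

**Well-Linked Network:** Let $C$ be a connected graph of maximum degree at most three, with $d$ *ports* attached to its nodes, at most three per node. Write $\pi(S)$ for the number of ports attached in $S$, and $e(S,S')$ for the number of edges between $S$ and $S'$. For $0<\alpha\le1$, call $C$ *$\alpha$-well-linked* if
$$e(S,\bar S)\ge\alpha\min(\pi(S),\pi(\bar S))\quad\text{for every }S.$$
A *loop* is a strongly connected directed subnetwork, possibly a single node.

**Proposition 5:** There is an absolute positive integer $c_1$ with the following property. Let $C$ be $\alpha$-well-linked, with $\alpha d\ge q^{c_1}$ and $q\ge2$. In expected polynomial time, one can find $q$ link-disjoint loops, any two of which share a node, and assign to each node an *owner* among the loops containing it. The nodes owned by any one loop carry $O(d\log q/(\alpha q))$ ports.

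*Proof:* We first find a grid minor that is well connected to the ports, and then attach the ports evenly to the cycles of Proposition 4.

1) *Finding the grid.* If $C$ has treewidth $j$, some set of at most $j+1$ nodes leaves components with at most $d/2$ ports each. Summing the well-linkedness inequality over these components gives $3(j+1)\ge\alpha(d-3(j+1))$, so $j+1\ge\alpha d/6$. For large $c_1$, (R5) gives a grid minor of side $7q^3$. We identify its rows and columns with the corresponding connected node sets of $C$.

Put $b(D)=\pi(D)+e(D,\bar D)$. Among sets containing an entire column, choose $D$ to minimize first $b(D)$ and then $|D|$. This takes one minimum cut computation per column.

Suppose that $b(D)<q$. Every row meets $D$, so some row lies in $D$. Therefore every column meets $D$, and all but fewer than $q$ columns lie in $D$. For a partition of $D$ into nonempty sets $D_1,D_2$, put $b_i=\pi(D_i)+e(D_i,\bar D)$. We claim that
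$$e(D_1,D_2)>\min(b_1,b_2).\tag{1}$$
This is clear if $e(D_1,D_2)\ge q$. Otherwise one part, say $D_2$, contains a column. Then $b(D_2)>b(D)$, which says that $e(D_1,D_2)>b_1$.

Now delete any edge inside $D$. The graph remains $\alpha$-well-linked. Indeed, cuts that do not split $D$ are unchanged. If $S$ splits $D$, we may complement $S$ so that $D_1=D\cap S$ has $b_1\le b_2$. By (1), even after the deletion, the cut of $S$ exceeds the cut of $S\setminus D$ by at least $\pi(D_1)$. The required inequality for $S$ thus follows from the one for $S\setminus D$.

Repeat step 1 on the smaller graph. Eventually we obtain a grid minor in an $\alpha$-well-linked subgraph where $b(D)\ge q$ for every $D$ containing a column.

2) *Reaching the columns.* Put $\beta=2d/(\alpha q)$. In this subgraph, every port can send one unit to the columns, with edge flows at most $\beta$ and with each column absorbing at most $d/q$. By the max-flow min-cut theorem, it suffices to check that
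$$\pi(S)\le\beta\,e(S,\bar S)+\frac dq\cdot\#\{\text{columns meeting }S\}.$$
This is immediate if $S$ meets at least $q$ columns, and it follows from well-linkedness if $\pi(S)\le\pi(\bar S)$. In the remaining case, $\bar S$ contains a column. Then $q\le b(\bar S)\le2e(S,\bar S)/\alpha$, so $\beta\,e(S,\bar S)\ge d$.

Decompose the flow into paths. If a path meets at least $q$ columns, divide its flow equally among its initial segments up to the first $q$ columns it meets. Each path now meets at most $q$ columns, and each column absorbs at most $2d/q$. Divide the grid into $q^2$ strips of $7q$ consecutive columns. Some strip is met by paths of total value at most $d/q$.

3) *Reaching the cycles.* Place $\Phi$ in that strip, above the lowest $q$ rows. Since $\Phi$ has maximum degree at most three, the branch sets of its nodes contain a subdivision $\hat\Phi$, and the cycles $Z_i$ carry over. Assign each node of $\hat\Phi$ to a cycle through it.

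Split each flow path into $q$ equal parts. Extend part $i$ within its final column to row $i$, along that row to the column of the corner of $Z_i$, and upward to $Z_i$. Stop every path at its first node of $\hat\Phi$. If the original path avoided the strip, its $i$th part stops at a node assigned to $Z_i$. Thus each cycle receives at most $2d/q$. The extensions add $O(d/q)$ flow at any node, so all node flows are $O(\beta)$.

Identify the nodes assigned to each cycle to form a sink, and apply (R6). Extend the resulting forest to all nodes of the original graph $C$; the added nodes carry no ports. Form the $i$th loop from $Z_i$ and both directions of every edge in the tree of its sink. It owns the nodes of that tree, which carry $O(\beta\log q)$ ports. Q.E.D.

**Highly Connected Network:** Here we count two paths as conflicting whenever they share an edge, in either direction. Put $k=\ell^{c_0+10}$.

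**Proposition 6:** Let $H$ be a $k$-edge-connected multigraph with at most $2^{3\ell}$ edges. In expected polynomial time, one can give each OD pair a list of polynomially many paths, with the following property. If $\mu$-bounded requests use arbitrary paths from their lists, then every list contains a path sharing an edge with $O(\mu k\ell^2)$ of them.

*Proof:* We define an auxiliary multigraph $F$, embed it in $H$, and route in $F$.

1) *The auxiliary graph.* Take the hierarchy (R2), and order the nodes so that every member is an interval. For each proper member $S$, let $m(S)$ be the largest power of two not exceeding $|\partial S|/k$. Sort $\partial S$ by the ends in $S$. The inner ends of the edges numbered $k,2k,\ldots,m(S)k$ are the *gates* of $S$, counted with multiplicity. A member $U\subseteq S$ contains at most $|\partial U|/k+1\le2|\partial U|/k$ of them.

For each nonsingleton member $S$, form one *block* from the gates of each child, and one from the gates of $S$ if $S$ is proper. Give these gates the addresses $0,1,\ldots$, taking the blocks in nonincreasing order of size. Each block then occupies a dyadic interval. Let $2^D$ be the smallest power of two that is at least the number of these gates. Locate each unused address $a<2^D$ at the same node as $a-2^{D-1}$. Join addresses that differ in one bit. Let $F$ be the union of these hypercubes over all $S$.

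An edge of $F$ leaving a member $U$ belongs to the cube of one of its $O(\ell)$ proper ancestors. Each such cube has dimension $O(\ell)$ and has $O(|\partial U|/k)$ addresses in $U$. So $O(\ell^2/k)|\partial U|$ edges of $F$ leave $U$. By (R2), every node set $A$ satisfies
$$|\partial_FA|\le O(\ell^6/k)\,|\partial_HA|.$$

2) *The embedding.* Distribute the edges of $H$ independently and uniformly among $r=\ell^{c_0+2}$ layers. By Chernoff bounds and (R3), with high probability each layer contains at least $|\partial_HA|/(2r)$ edges of every cut. Since $k=r\ell^8$, each layer has connectivity at least $\ell^8/2$. By (R1), it can also route all edges of $F$, regarded as demands, fractionally with congestion one.

Apply (R4) in successive layers to the demands not yet connected. Each layer connects an $\Omega(\ell^{-c_0})$ fraction, and initially there are $2^{O(\ell)}$ demands. Hence all are connected, and the edges of $F$ are represented by edge-disjoint paths of $H$. If a random step fails, we start again.

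3) *The lists.* For an OD pair $(s,t)$, follow the hierarchy from $\{s\}$ up to the least common ancestor and down to $\{t\}$. Take two nonnegative integers $u,y$ smaller than the size of the largest cube. In each member $S$ on this route, other than the common ancestor, select gate number $u\bmod m(S)$.

This selects two addresses in each cube on the route. Join each of them to address $y\bmod2^D$ by a *half-route* that corrects the bits in increasing order of significance. These half-routes connect $s$ to $t$ in $F$. Map them to $H$ and extract a path. The list contains one path for each $(u,y)$.

Choose $u$ and $y$ independently and uniformly. An existing request has a half-route starting in a block of gates of $U$ only if $U$ separates it. So a block of size $m$ is the start of at most $2\mu km$ existing half-routes.

Consider a new half-route, whose starting address $a$ is uniform in its block. It can share an edge in bit $j\ge1$ with an existing half-route only if two conditions hold:

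- their starts lie in the same dyadic interval of length $2^j$;
- their targets agree in the lowest $j-1$ bits.

The expected number of existing starts in that interval is at most $2\mu k2^j$. If the interval is smaller than the block of $a$, this follows by averaging within the block. Otherwise, the interval consists of whole blocks and unused addresses. The second condition has probability $2^{1-j}$, independently of $a$.

Summing over $O(\ell)$ bits and $O(\ell)$ half-routes gives $O(\mu k\ell^2)$ expected conflicts. Some choice of $(u,y)$ does at least as well. Q.E.D.

## IV. ARBITRARY NETWORK TOPOLOGIES

We now prove Proposition 2. Define
$$K=k\ell^2,\qquad q=K^3\ell^{25},\qquad B=q^{c_1+2},\qquad \eta=\frac1{8\ell}.$$
The first three are fixed powers of $\ell$, so we may assume that $2B\le2^\ell$.

### A. Clusters and Territories

Let $R$ be a connected induced subgraph of $G$ with at least two nodes. Until the final recursion, we work inside $R$.

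Given a partition of $R$ into *clusters*, call the edges between clusters *ports*, and let $M$ be their number. The ports of a cluster $C$ are the edges of $\partial C$. Define a weighted graph whose nodes are the ports by
$$\omega(z,z')=\sum_{C:\ z,z'\in\partial C}\frac1{2|\partial C|},\qquad z\ne z'.$$
Its weighted degrees are at most one. For a set $A$ of ports, $\omega(\partial A)$ is the weight of its cut in this graph. A *walk* is a sequence of ports in which consecutive terms belong to a common cluster.

**Proposition 7:** In expected polynomial time, one can partition $R$ into connected, $\ell^{-3}$-well-linked clusters, each with at most $|R|/2$ nodes and at most $B$ ports. Moreover, either $M<2B$, or one obtains a partition of the ports into *territories* with sizes in $[B,2B)$ such that the following hold.

a) Every nonempty proper union $A$ of territories has $\omega(\partial A)\ge\eta B$.

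b) Each ordered pair $z,z'$ in a common territory, including $z=z'$, is joined by a walk $Q(z,z')$ with at most $\ell^7$ ports. Each port lies on at most $\ell^{13}B$ of these walks.

*Proof:* Start with singleton clusters. We use the potential $\sum_C\psi(|\partial C|)$, where $\psi(x)=x\log_2(2x)$. It is initially $O(n)$. Each of the following two operations preserves the bounds on nodes and ports, and lowers the potential by at least $1/2$.

1) *Splitting.* Suppose that a cluster has a cut with $j$ edges whose sides carry $a_1$ and $a_2$ ports, where $1\le a_1\le a_2$ and $j\le a_1/(8\ell)$. Split the cluster along this cut. We have $\psi(a_1+a_2)-\psi(a_1)-\psi(a_2)\ge a_1$, and $\psi'\le2\ell$ on $[1,B]$. The potential therefore falls by at least $a_1-4j\ell\ge1/2$.

This operation applies to every disconnected cluster. By (R1), we can keep splitting until all clusters are $\Omega(\ell^{-2})$-well-linked.

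2) *Merging.* Call a set $A$ of ports *sparse* if $\omega(\partial A)<\eta m$, where $m=\min(|A|,M-|A|,B)$. Given a sparse set, put
$$\nu=\sum_C\min(|\partial C\cap A|,|\partial C\setminus A|).$$
The definition of $\omega$ gives $\nu\le4\omega(\partial A)<m/(2\ell)$. Let $S$ be the union of the clusters with more than half of their ports in $A$. Each edge of $\partial S$ is counted in $\nu$ at one of its ends, so $|\partial S|\le\nu$.

The sum of $|\partial C|$ over the clusters in $S$ is at least $2|A|-\nu\ge m$. The corresponding sum for the complement is also at least $m$. Merge into one cluster a side with at most $|R|/2$ nodes. The potential falls by at least $m-\nu\ell\ge1/2$.

It now suffices, once splitting has finished and $M\ge2B$, either to construct the territories or to find a sparse set. In the latter case we merge and start again, which happens $O(n)$ times.

3) *Cores.* Put $\phi=\eta/(8\ell)$, and let $Y$ initially contain all ports. While $\mathcal L_Y$ has an eigenvalue below $\phi^2/2$, use (R8) to find $A\subseteq Y$ with $\omega(\partial A)<\phi|A|$. Using (R8) on induced graphs, split $A$ recursively until every piece is a singleton or has second eigenvalue at least $\phi^2/2$.

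Charging each split to its smaller side shows that the total weight cut is at most $\phi|A|\log_2|A|$. The boundaries of the pieces thus have total weight less than $\eta|A|$, so some piece $U$ has $\omega(\partial U)<\eta|U|$. If $|U|<B$, then $U$ is sparse. Otherwise call $U$ a *core*, remove it from $Y$, and continue.

4) *Territories.* Put $\tau=\ell^6$. From each port $z$, run an independent random walk with transition matrix $I-\mathcal L/2$ until it reaches a core, at a port $h(z)$. The probability that it stays in $Y$ for $\tau$ steps is at most $\sqrt M(1-\phi^2/4)^\tau$. Since the matrix is doubly stochastic, the expected number of walks visiting a given port within $\tau$ steps is at most $\tau+1$. Hence, with high probability, all walks stop within $\tau$ steps and each port lies on at most $3\tau$ of them.

For each core $U$, the ports with $h(z)\in U$ include $U$ itself. Divide them into territories with sizes in $[B,2B)$. Test a) by a minimum cut computation. A violation gives a sparse set.

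5) *Walks.* For $z,z'$ in one territory, connect $x=h(z)$ to $x'=h(z')$ by a random walk of $2\tau$ steps within their core $U$, conditioned on its endpoints. Its transition matrix $T$ is the identity minus half the Laplacian of the graph induced on $U$. For $j\ge\tau$, all entries of $T^j$ lie between $1/(2|U|)$ and $3/(2|U|)$. At a step $j\le\tau$, the walk is therefore at $y$ with probability
$$\frac{T^j(x,y)\,T^{2\tau-j}(y,x')}{T^{2\tau}(x,x')}\le3T^j(x,y).$$
A symmetric bound holds for $j>\tau$. Each port occurs as $x$, or as $x'$, for $O(\tau B)$ pairs. Summing over pairs and steps gives $O(\tau^2B)$ expected visits to $y$.

Let $Q(z,z')$ consist of the stopped walk of $z$, this middle part, and the reversed stopped walk of $z'$. The middle parts are chosen independently, so Chernoff bounds give b) with high probability. All the random outcomes required in steps 4 and 5 can be checked, and we repeat until they hold. Q.E.D.

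### B. Selecting a Backbone

Assume that $M\ge2B$. In a cluster with at most $B/q$ ports, take all its links as one loop that owns every node. In every other cluster, apply Proposition 5; its hypothesis holds because $B/(q\ell^3)\ge q^{c_1}$. All these loops are link-disjoint, loops in one cluster intersect, and each loop owns ends of at most $B\ell^4/q$ ports.

The *trace* of a walk is the set of loops that own an end of one of its ports. By Proposition 7,
$$\begin{gathered}\text{each }Q(z,z')\text{ has at most }2\ell^7\text{ loops in its trace,}\\ \text{and each loop lies in at most }B^2\ell^{17}/q\text{ of these traces.}\end{gathered}\tag{2}$$

Fix a *home port* for each cluster. For a node $s$, let $z(s)$ be the home port of its cluster, and let $X(s)$ be the territory of $z(s)$.

A walk from $z(s)$ to $z(t)$ can be *lifted* to a directed path from $s$ to $t$. Take the loops in its trace, the owners of $s$ and $t$, and both links of each port on the walk. Their union is strongly connected, because loops in a common cluster intersect. Choose a path in this union. Two lifted paths can share a link only if their sets of loops have a common member.

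We use three more terms.

- A *candidate* is a pair $a$ of ports in different territories with weight $\omega_a>0$. We regard it as an edge between these territories.
- A *turn* consists of an ordered pair of distinct candidates and a territory containing an end $z$ of the first and an end $z'$ of the second. Its trace is that of $Q(z,z')$.
- If a candidate $a$ has an end $z\in X(s)$, the *access set* of $(s,a)$ consists of the owner of $s$ and the trace of $Q(z(s),z)$.

A set of selected candidates forms a multigraph $H$ on the territories. Call a node $s$ *clear* if, for every edge $a$ of $H$ at $X(s)$, the access set of $(s,a)$ is disjoint from the trace of every turn of $H$ that does not contain $a$.

**Proposition 8:** There is a randomized procedure, running in expected polynomial time, that either reports failure or selects $H$ so that the following hold.

a) $H$ is $k$-edge-connected, and $|\partial_HA|\ge\omega(\partial A)/B$ for every union $A$ of territories.

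b) Two turns of $H$ with no common candidate have disjoint traces.

For any fixed nodes $s,t$, with probability at least $1/2$ the procedure succeeds and both nodes are clear.

*Proof:* First select each candidate $a$ independently with probability $p\,\omega_a$, where $p=K/B$. The expected number selected is at most $p$ at any port, and at most $2K$ at any territory. By (2), the expected number of selected turns whose traces contain a given loop is at most
$$\theta=K^2\ell^{17}/q.$$

A bad event is the selection of four distinct candidates that form two turns with intersecting traces. A fixed candidate $a$ can enter a turn at two territories and in two orders. The bad events involving $a$ therefore have total probability at most
$$p\,\omega_a\cdot8K\cdot2\ell^7\theta=\varepsilon p\,\omega_a,\qquad\text{where }\varepsilon=16/\ell\le1/100.$$
Set $x(E)=2\Pr(E)$. For any bad event, the sum of $x$ over the bad events sharing a variable with it is at most $8\varepsilon$. So (R7) applies, and we let $H$ be its output. Then b) holds. Moreover, for an event determined by a set $\mathcal A$ of candidates, the probability increases by a factor of at most
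$$\exp\Big(4\varepsilon p\sum_{a\in\mathcal A}\omega_a\Big).\tag{3}$$

Consider a cut between territories, of weight $x$. Under independent selection, it receives fewer than $px/2$ edges with probability at most $e^{-px/8}$. By (3), this has probability at most $e^{-px/16}$ in $H$. Since $px\ge\eta K$, (R3) shows that, with probability at least $0.99$, all cuts receive at least half their mean. In that case, each has at least $\eta K/2\ge k$ edges.

We report failure if $H$ is not $k$-edge-connected, or if the algorithm of (R1) finds a cut with less than half its mean. Thus failure has probability at most $0.01$. Otherwise every cut has $\Omega(px/\ell)\ge x/B$ edges, which proves a).

Finally, a node fails to be clear only if three distinct candidates are selected whose access set and turn intersect. For three candidates, the factor (3) is at most two. The union bound gives probability at most
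$$2\cdot2K(2\ell^7+1)\theta\le\varepsilon.$$
Adding the bounds for $s$, $t$, and failure completes the proof. Q.E.D.

### C. Constructing the Tables

*Proof of Proposition 2:* Apply Proposition 7 to $G$, and recursively to every cluster with at least two nodes. Call the subgraphs to which it is applied *regions*. There are at most $\ell$ levels, regions on one level are disjoint, and at most $\ell B$ edges of $G$ leave any region.

Each OD pair *belongs* to the unique region that contains its ends in different clusters. Its paths will stay inside that region. Thus regions on one level can use the same classes, and different levels will use different classes.

Fix a region $R$, and consider the requests belonging to it. If $S$ is a nonempty proper union of its clusters, then $|\partial_RS|\ge1$. Hence $S$ separates at most
$$\mu(|\partial_RS|+\ell B)\le\mu'|\partial_RS|\tag{4}$$
of these requests, where $\mu'=2\ell B\mu$. In particular, each cluster contains an end of at most $\mu'B$ of them.

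If $M<2B$, then at most $4B\mu'$ requests belong to $R$. One class and one arbitrary path in $R$ per pair suffice. Assume from now on that $M\ge2B$.

1) *Classes and lists.* Put the pairs with $X(s)=X(t)$ in class $0$. The list of such a pair consists of one lift of $Q(z(s),z(t))$.

Run the procedure of Proposition 8 independently $3\ell$ times. There are at most $2^{2\ell}$ OD pairs. So, with probability at least $1/2$, every remaining pair has a successful trial in which both of its ends are clear. Repeat the batch until this is so, and put each pair in the class numbered by its first such trial. Over all levels, there are at most $\ell(3\ell+1)$ classes.

For each successful trial, apply Proposition 6 to its graph $H$. Let $(s,t)$ belong to the class of that trial, and let $a_1,\ldots,a_j$ be a listed path from $X(s)$ to $X(t)$ in $H$. Form a walk as follows. Go from $z(s)$ to $a_1$ along the walk defining the access set of $(s,a_1)$. Cross the candidates in order, using the walk of each turn between them. Finish with the reversed walk defining the access set of $(t,a_j)$. Put a lift of this walk in the list of $(s,t)$. Its loops are those of its two access sets and of the traces of its turns.

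2) *Sources of conflict.* Consider two lifted paths of one trial whose paths in $H$ are edge-disjoint. Their turns have disjoint traces, by Proposition 8 b). The access sets of either one avoid the turns of the other, because all four ends are clear. Therefore two lifted paths of one trial can share a link only if their paths in $H$ share an edge or their access sets intersect.

3) *Conflicts in $H$.* Let $A$ be a union of territories, and let $S$ be the union of the clusters whose home ports lie in $A$. Each port $z\in\partial_RS$ joins two clusters whose home ports lie on opposite sides of $A$. Together with one of these home ports, $z$ forms a pair that crosses $A$ and has weight at least $1/(2B)$. Each pair arises in this way at most twice. Hence
$$|\partial_RS|\le4B\,\omega(\partial A)\le4B^2|\partial_HA|.$$
By (4), the requests of the class, mapped to their territories, are $4B^2\mu'$-bounded in $H$. By Proposition 6, each list has an entry whose path in $H$ shares edges with at most $O(B^2\mu'k\ell^2)\le\mu'B^3$ of them.

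4) *Conflicts between access sets.* The two access sets of this entry contain $O(\ell^7)$ loops. A given loop can be in an access set of a node $s'$ only if it lies in the cluster of $s'$ or in the trace of a walk $Q(z(s'),\cdot)$. Each port is the home of at most two clusters. By (2), this leaves at most $1+2B^2\ell^{17}/q\le B^2$ possible clusters for $s'$, each containing ends of at most $\mu'B$ requests. So at most $O(\ell^7B^3\mu')\le\mu'B^4$ requests conflict in this way. The same count bounds all conflicts in class $0$.

Every list thus contains a path that shares links with at most $2\mu'B^4=4\mu\ell B^5$ requests of its class. Since $B$ is a fixed power of $\ell$, this is the required bound. There are fewer than $n$ regions, and each is processed in expected polynomial time. Q.E.D.

## V. CONCLUSION AND EXTENSIONS

On every fiber-pair network, the linear relaxation of [1] determines the wavelength requirement within a polylogarithmic factor, for both static and dynamic traffic. Converters, rerouting, and knowledge of the future can together save no more than this factor.

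For networks of maximum degree three, Proposition 2 gives a stronger guarantee. With $O(L\log^c n)$ wavelengths divided equally among the classes, a free listed path and wavelength exist regardless of how earlier choices were made from the tables. Any selection rule, including the least marginal cost for the convex functions of [1], is then nonblocking at load at most $L$.

The exponent obtained here is far too large for dimensioning real networks, and we do not claim to approximate the value of an arbitrary convex cost. The correct exponent is at least $1/3$. It remains open what it is, and whether it is the same for static and dynamic traffic.
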